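# A Simulation Lemma That Is Tight for Every Pair of MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the worst value-prediction error of any given model of any given MDP. The simulation lemma of Lobel and Parr (2024) is attained by a worst-case pair of MDPs. Ours is attained within a constant factor by every pair, for some start state, reward and history-dependent policy. It implies that the accurate models of an environment form a nearly convex set, and we use this to show that learning need not amplify misspecification. From one-step transitions with a known sampling distribution, one can select from any finite class a model whose value error is at most a universal constant times the best in the class, plus the usual statistical error. The constant is independent of the horizon, the coverage and the number of states. No fixed one-step loss achieves this, and no method does if the sampling distribution is unknown.

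## 1 Introduction

Models in reinforcement learning are usually fitted to single transitions and then used over a long horizon $H$. The simulation lemma (Kearns & Singh, 2002) connects the two by converting one-step error into value error, and Lobel and Parr (2024) found its exact worst case. This settles how bad a model with a given one-step error *can* be. It leaves open how bad a given model *is*, which is what an agent must know to choose among imperfect models. The best one-step predictor in a class can be a much worse simulator than another member of the class (Talvitie, 2017).

We give a simulation lemma with matching upper and lower bounds for every pair of MDPs (Theorem 1). It rests on a one-step error that is quadratic for small relative errors and linear for large ones, with the threshold set by the value error itself. This one-step error is convex in the model, although value error is not. Convexity lets us learn from independent transitions a model that competes with the best simulator in its class, with an approximation factor free of both horizon and distribution shift (Theorem 2). We then find the optimal factor for data from an unknown behavior policy, and show that the hypotheses of Theorem 2 are needed (Theorems 3 and 4).

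## 2 Background and Related Work

We consider MDPs with finite state and action spaces, at least two actions, and discount $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. A transition kernel $P$ gives a next-state distribution $P_x$ for each state-action pair $x=(s,a)$.

Policies may be randomized and history-dependent. To shorten notation, **a policy includes its start distribution**, so a supremum over policies also ranges over start states. For a function $c$ of state-action pairs, let

$$V_P^\pi[c]=\mathbb E_P^\pi\sum_{t\ge0}\gamma^t c(x_t)=H\langle d_P^\pi,c\rangle,\qquad V_P^*[c]=\max_\pi V_P^\pi[c],$$

where $d_P^\pi$ is the normalized occupancy. Rewards $R(s,a)$ lie in $[0,1]$ and are shared by the MDPs being compared. A reward error $\epsilon_R$ would add at most $H\epsilon_R$ to the value error.

We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $h^2(p,q)=1-\sum_y\sqrt{p_yq_y}$, and recall that $\mathrm{TV}^2\le2h^2$. A divergence applied to two kernels denotes a function of $x$. The symbol $\asymp$ hides universal constants.

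**Simulation lemmas.** The classical lemma sums one-step total variation errors. Another sums squared Hellinger errors and takes a square root, which gives sharp rates for well-specified models (Foster et al., 2024; Wang et al., 2025). Dann et al. (2026) bound the worst value gap through an auxiliary MDP whose reward is the one-step error. We also use such an MDP, with a reward for which the bound can be reversed.

**Total variation between processes.** The closest result to Theorem 1 is that of Avital et al. (2026). They characterize the distance between *product* measures by a scalar equation with the same quadratic-to-linear form. Their proof uses independence, whereas our errors depend on the state and on an adaptive policy. Feng et al. (2024) approximate the distance between two given Markov chains algorithmically, starting from an analytic estimate that loses a factor of the horizon.

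**Learning under misspecification.** Standard guarantees multiply a one-step misspecification by a power of the horizon and, off-policy, by a power of a coverage coefficient (Jiang, 2024; Dann et al., 2026). Amortila et al. (2024) remove the coverage factor for uniformly misspecified regression, but their benchmark remains a one-step error. Rohatgi et al. (2025) obtain a constant factor in Hellinger distance from whole on-policy trajectories, and show that next-token losses cannot. To our knowledge, no earlier guarantee removes both factors.

## 3 Main Result

Our object of study is the worst normalized value error of a model $Q$ in an environment $P$:

$$\mathcal E(P,Q)=\frac1H\sup_{\pi,R}\big|V_P^\pi[R]-V_Q^\pi[R]\big|.$$

A *rollout* follows $\pi$. After each action it ends with probability $1-\gamma$, and otherwise it makes a transition. The expected sum of $c$ over its transitions is therefore $\gamma V_P^\pi[c]$. For a history $u=(s_0,a_0,\dots,s_t)$, let $P(u)$ be the probability that the rollout begins with $u$. This includes the factor $\gamma^t$, so $\sum_uP(u)=H$.

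Let $D^\pi(P,Q)$ be the total variation distance between the laws of the rollout under $P$ and $Q$. The last pair of a rollout has law $d_P^\pi$, so

$$\frac1H\big|V_P^\pi[R]-V_Q^\pi[R]\big|\le D^\pi(P,Q).\tag{1}$$

### 3.1 Existing Simulation Lemmas

Coupling two rollouts until they first disagree gives the classical bound

$$D^\pi(P,Q)\le\gamma V_P^\pi[\mathrm{TV}(P,Q)].\tag{2}$$

When every row has total variation error at most $\epsilon$, Lobel and Parr improve $\gamma H\epsilon$ to $\gamma H\epsilon/(1+\gamma H\epsilon)$. The Hellinger bound is of order $\sqrt{\gamma V_P^\pi[h^2(P,Q)]}$.

These bounds can all be loose at once. Take three states, the third absorbing, and let the actions have no effect. From the first two states, let $P$ and $Q$ have the rows

$$p=\big(\tfrac12,\tfrac12,0\big),\qquad q(\epsilon,\beta)=\big(\tfrac12+\beta,\ \tfrac12-\beta-\epsilon,\ \epsilon\big),\qquad 0\le\epsilon,\beta\le\tfrac18.\tag{3}$$

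With $\epsilon=H^{-2}$ and $\beta=H^{-3/2}$, each bound has order $H^{-1/2}$. We will see that the true error has order $H^{-1}$.

### 3.2 Bounding the Distance Between Rollouts

Following Lobel and Parr, let $\bar p_y=\min(p_y,q_y)$ be the overlap of two distributions. For $\lambda>0$, and with $0/0=0$, define

$$c_\lambda(p,q)=\sum_y\frac{(p_y-q_y)^2}{|p_y-q_y|+\lambda\bar p_y}.$$

This is symmetric, continuous and non-increasing in $\lambda$. It is also convex in $q$. If $p_y=0$, the summand is $q_y$. Otherwise, on each side of $q_y=p_y$ it is a square divided by a positive affine function, and both one-sided derivatives vanish at $q_y=p_y$.

We first prove a Hellinger bound in which errors are averaged under a third kernel. The idea of stopping the accumulated Hellinger error comes from Kabanov et al. (1986).

**Lemma 1.** *For all kernels $P,K,Q$ and every policy $\pi$,*

$$D^\pi(P,Q)\le1.4\,D^\pi(P,K)+3.2\sqrt{\gamma V_P^\pi[h^2(K,Q)]}.$$

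**Proof:** Let $e=D^\pi(P,K)$, and let $Z$ be the sum of $h^2(K_x,Q_x)$ over the transitions of a rollout. Take any $v>0$ with $v^2\ge\mathbb E_PZ$.

Cut the rollout just before the first transition that would take this sum above $v$, and record whether a cut occurred. Let $Z'\le\min(Z,v)$ be the sum over the transitions kept. Write $\mathbb P',\mathbb K',\mathbb Q'$ for the laws of the result, and put $T=\mathrm{TV}(\mathbb K',\mathbb Q')$.

By Markov's inequality, a cut has probability at most $v$ under $P$. Uncut rollouts are recorded in full, so

$$D^\pi(P,Q)\le\mathrm{TV}(\mathbb P',\mathbb Q')+v\le e+T+v.$$

Give each node of the truncated rollout tree the geometric mean of its probabilities under $K$ and $Q$. This mass is conserved when an action is chosen and when the rollout ends or is cut. A transition from $x$ loses the fraction $h^2(K_x,Q_x)$ of it, and the total loss is $h^2(\mathbb K',\mathbb Q')$. Bounding geometric means by arithmetic means, and using $0\le Z'\le v$,

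$$T^2\le2h^2(\mathbb K',\mathbb Q')\le\mathbb E_KZ'+\mathbb E_QZ'\le(v^2+ve)+\big(v^2+v(e+T)\big).$$

Hence $T\le\sqrt{v(2v+2e+T)}\le\frac32v+\frac16(2v+2e+T)$, which gives $T\le2.2v+0.4e$. ∎

We now split each one-step error into a part handled by Equation 2 and a part handled by Lemma 1.

**Lemma 2.** *For every $\pi$ and $\lambda>0$, if $X=\gamma V_P^\pi[c_\lambda(P,Q)]$, then*

$$D^\pi(P,Q)\le1.4X+1.6\sqrt{\lambda X}.$$

**Proof:** Fix rows $p=P_x$ and $q=Q_x$, and write $c=c_\lambda(p,q)$. Put

$$w_y=\frac{\lambda\bar p_y}{|p_y-q_y|+\lambda\bar p_y}\in[0,1],\qquad m_y=q_y+w_y(p_y-q_y).$$

Then $m\ne0$ and $\|m-p\|_1=c$. Since $m_y,q_y\ge\bar p_y$,

$$\|\sqrt m-\sqrt q\|_2^2\le\sum_{y:\,\bar p_y>0}\frac{w_y^2(p_y-q_y)^2}{4\bar p_y}\le\frac{\lambda c}4.$$

Let $K_x=m/\|m\|_1$. Normalizing moves $m$ by at most $c$ in $L_1$, so $\mathrm{TV}(p,K_x)\le c$. If $\theta$ is the angle between $\sqrt m$ and the unit vector $\sqrt q$, then

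$$h^2(K_x,q)=1-\cos\theta\le\sin^2\theta\le\|\sqrt m-\sqrt q\|_2^2\le\lambda c/4.$$

Equation 2 gives $D^\pi(P,K)\le X$, and Lemma 1 finishes the proof. ∎

### 3.3 A Two-Sided Bound on Value Error

Use $c_\lambda(P,Q)$ as a reward in the environment $P$, and find the scale at which its optimal value matches $\lambda$:

$$\Lambda(P,Q)=\min\Big\{1,\ \inf\big\{\lambda>0:\ \gamma V_P^*[c_\lambda(P,Q)]\le\lambda\big\}\Big\}.$$

This number can be computed by bisection, solving one ordinary MDP at each step.

> **Theorem 1.** *For every pair of kernels $P,Q$ and every discount,*
> $$\frac{\Lambda(P,Q)}{30}\ \le\ \mathcal E(P,Q)\ \le\ \sup_\pi D^\pi(P,Q)\ \le\ 3\Lambda(P,Q).$$

**Proof of the upper bounds:** The middle inequality is Equation 1. The last is trivial if $\Lambda=1$. Otherwise, for every $\lambda>\Lambda$ we have $X\le\lambda$ in Lemma 2, so $D^\pi\le3\lambda$. ∎

The lower bound is proved in Section 3.4. Three examples show what the theorem says.

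- In the two-state example of Lobel and Parr, the model leaks probability $\epsilon$ to an otherwise unreachable state. Then $c_\lambda\asymp\epsilon$ and $\mathcal E\asymp\min(1,\gamma H\epsilon)$.
- In Equation 3, $c_\lambda\asymp\epsilon+\beta^2/(\beta+\lambda)$. For $\gamma\ge\frac12$ this gives $\mathcal E\asymp\min(1,H\epsilon+\sqrt H\beta)$. Leaks accumulate linearly, and small biases accumulate as a square root.
- History dependence is needed for the lower bound. With $\epsilon=0$ in Equation 3, memoryless policies have normalized error at most $\beta$, while a policy that counts its observations can reach order $\min(1,\sqrt H\beta)$.

### 3.4 Proof of Tightness

The first step shows that any evidence distinguishing the two MDPs can be turned into value error.

**Lemma 3.** *Fix a policy $\pi$ and a set $\mathcal T$ of histories, none a prefix of another. Then $\sum_{u\in\mathcal T}|P(u)-Q(u)|\le2\mathcal E(P,Q)$.*

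**Proof:** Fix two distinct actions $a^+,a^-$, and let $R(s,a)=\mathbf 1[a=a^+]$. Let $\pi_1$ follow $\pi$ until it reaches some $u\in\mathcal T$. From then on it plays $a^+$ forever if $P(u)>Q(u)$, and $a^-$ forever otherwise. Let $\pi_2$ make the opposite final choice. The two policies earn the same rewards before reaching $\mathcal T$, so

$$\big(V_P^{\pi_1}[R]-V_Q^{\pi_1}[R]\big)-\big(V_P^{\pi_2}[R]-V_Q^{\pi_2}[R]\big)=H\sum_{u\in\mathcal T}|P(u)-Q(u)|.$$

The left side is at most $2H\mathcal E$. ∎

The second step shows that evidence accumulates at rate $c_\lambda$ while the likelihood ratio is near one. For $v,w\ge0$, define the potential

$$\Phi(v,w)=\frac{(v-w)^2}{|v-w|+\lambda v}.$$

It is continuous, homogeneous of degree one, and at most $|v-w|$.

**Lemma 4.** *Let $0<\lambda\le1$ and $|v-w|\le\lambda v/4$. For all distributions $p,q$,*

$$\sum_y\Phi(vp_y,wq_y)\ge\Phi(v,w)+\frac v6\,c_\lambda(p,q).$$

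**Proof:** By homogeneity and continuity, assume that $v=1$ and that every $p_y>0$. Let $f(z)=z^2/(|z|+\lambda)$, so that $f''(z)=2\lambda^2/(|z|+\lambda)^3$. Put $z=w-1$. Since $|z|\le\lambda/4$, we have $f''(z+t)\ge2\lambda^2/(|t|+5\lambda/4)^3$. Integrating twice,

$$f(z+t)\ge f(z)+f'(z)t+\frac{16}{25}\cdot\frac{t^2}{|t|+5\lambda/4}.$$

Take $t_y=w(q_y-p_y)/p_y$. Then $\Phi(p_y,wq_y)=p_yf(z+t_y)$ and $\sum_yp_yt_y=0$, so

$$\sum_y\Phi(p_y,wq_y)-\Phi(1,w)\ \ge\ \frac{16}{25}\sum_y\frac{w^2(p_y-q_y)^2}{w|p_y-q_y|+\frac54\lambda p_y}\ \ge\ \frac{16}{25}\cdot\frac{w^2}{w+5/4}\,c_\lambda(p,q).$$

The last step uses $\lambda p_y\le|p_y-q_y|+\lambda\bar p_y$. As $w\ge3/4$, the coefficient is at least $9/50>1/6$. ∎

**Proof of the lower bound in Theorem 1:** We stop when the likelihood ratio moves away from one and then restart, as in the argument of John and Nirenberg (1961).

If $30\mathcal E\ge1$ there is nothing to prove. Otherwise take any $\lambda\in(30\mathcal E,1]$. It suffices to show

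$$W:=\gamma V_P^*[c_\lambda(P,Q)]\le\lambda.\tag{4}$$

Let $\pi$ attain $W$. Let $\mathcal U$ be the set of histories that satisfy $|P(u)-Q(u)|\le\lambda P(u)/4$, together with all of their prefixes. Let $\mathcal T$ be the set of histories at which this inequality first fails. Write $\Phi(u)=\Phi(P(u),Q(u))$, and let $W_0$ be the part of $W$ earned by actions taken at histories in $\mathcal U$.

If $u\in\mathcal U$ ends in state $s$, Lemma 4 gives

$$\sum_{a,y}\Phi(u,a,y)\ge\gamma\Phi(u)+\frac\gamma6P(u)\sum_a\pi(a\mid u)\,c_\lambda(P_{s,a},Q_{s,a}).$$

Sum this over $u\in\mathcal U$. The histories on the left are exactly those of $\mathcal U\cup\mathcal T$ other than the initial ones, where $\Phi=0$. All sums are finite, so

$$\frac{W_0}6\le\sum_{u\in\mathcal T}\Phi(u)+(1-\gamma)\sum_{u\in\mathcal U}\Phi(u)\le2\mathcal E+\frac\lambda{20}.$$

Here we used Lemma 3 on $\mathcal T$, and $\Phi(u)\le\lambda P(u)/20$ on $\mathcal U$. Thus $W_0\le0.7\lambda$.

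Lemma 3 also gives

$$\sum_{u\in\mathcal T}P(u)\le\frac4\lambda\sum_{u\in\mathcal T}|P(u)-Q(u)|\le\frac{8\mathcal E}\lambda\le\frac4{15}.$$

Because $W$ is a maximum over start states, at most $P(u)W$ is earned from $u$ onward. Therefore $W\le0.7\lambda+\frac4{15}W$, which implies Equation 4. ∎

### 3.5 Convexity of Accurate Models

For $\lambda>0$, let $B(P,\lambda)=\{Q:\Lambda(P,Q)\le\lambda\}$.

**Corollary 1.** *The set $B(P,\lambda)$ is convex, and*

$$\{Q:\mathcal E(P,Q)\le\lambda/30\}\ \subseteq\ B(P,\lambda)\ \subseteq\ \{Q:\sup\nolimits_\pi D^\pi(P,Q)\le3\lambda\}.$$

**Proof:** For $\lambda\ge1$ the set contains every kernel. For $\lambda<1$ it is defined by $\gamma V_P^*[c_\lambda(P,Q)]\le\lambda$. The left side is a supremum of non-negative combinations of convex functions of $Q$. The inclusions restate Theorem 1. ∎

In particular, any weighted average of models with error at most $\epsilon$ has error at most $90\epsilon$. Such an average describes an ensemble that draws a new member at every step (Chua et al., 2018). Its rollouts combine the errors of many members, yet the bound depends on neither their number nor the horizon.

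### 3.6 Application to Offline Policy Evaluation

Let $\mathcal M$ be a finite class of kernels that need not contain $P$. Let

$$\mathrm{opt}=\min_{Q\in\mathcal M}\mathcal E(P,Q),$$

and let $Q^\circ$ attain the minimum. We observe $n$ independent transitions, with $x_i\sim\mu$ and $y_i\sim P_{x_i}$. The coverage coefficient of a policy is $C^\pi=\max_xd_P^\pi(x)/\mu(x)$. Fix $\delta\in(0,1)$ and put $\eta=\log(|\mathcal M|/\delta)/n$.

> **Theorem 2.** *There is a learner that is given $\mathcal M$, $\mu$, $\delta$ and the data, and outputs $\hat P\in\mathcal M$ with the following property. With probability at least $1-\delta$, simultaneously for all policies $\pi$ and rewards $R$,*
> $$\frac1H\big|V_P^\pi[R]-V_{\hat P}^\pi[R]\big|\ \le\ D^\pi(P,\hat P)\ \le\ 342\,\mathrm{opt}+4\sqrt{\frac{C^\pi H\log(|\mathcal M|/\delta)}n}.$$

The learner tests the convex sets of Corollary 1 against one another, in a tournament of the kind used by Birgé (2006). We need one classical result.

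**Lemma 5** (Le Cam, 1986, Chapter 16). *Let $\mathcal B,\mathcal B'$ be convex sets of distributions on a finite set, with $h^2(\nu,\nu')\ge\eta$ for all $\nu\in\mathcal B$ and $\nu'\in\mathcal B'$. There is a possibly randomized test between them, based on $n$ i.i.d. samples, that errs with probability at most $e^{-n\eta}$ under every member of either set.*

**Proof of Theorem 2:** Say that $Q,Q'\in\mathcal M$ are *separated at $\lambda$* if

$$\mathbb E_\mu h^2(K,K')\ge\eta\qquad\text{for all }K\in B(Q,\lambda),\ K'\in B(Q',\lambda).$$

Let $r(Q,Q')\in[0,1]$ be the supremum of such $\lambda$, or zero if there is none.

Suppose $r=r(Q,Q')>0$. The sets $\bigcup_{\lambda<r}B(Q,\lambda)$ and $\bigcup_{\lambda<r}B(Q',\lambda)$ are increasing unions of convex sets, so they are convex. The law of one observation is linear in the kernel, and the squared Hellinger distance between two such laws is $\mathbb E_\mu h^2(K,K')$. Lemma 5 therefore supplies a test between these two sets.

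Run this test once for each such unordered pair. The *score* of $Q$ is the largest $r(Q,Q')$ among the tests it loses, or zero if it loses none. Output a model $\hat P$ of least score.

Let $\lambda^*=\Lambda(Q^\circ,P)$, which is at most $30\,\mathrm{opt}$ by Theorem 1. Whenever $r(Q^\circ,Q')>\lambda^*$, the true kernel $P$ lies in the set of $Q^\circ$. With probability at least $1-|\mathcal M|e^{-n\eta}=1-\delta$, the model $Q^\circ$ wins all of these tests.

On this event, both $Q^\circ$ and $\hat P$ have score at most $\lambda^*$. If they were tested against each other, one of them lost. In every case, therefore, $r(Q^\circ,\hat P)\le\lambda^*$. So for each $\lambda>\lambda^*$ there are kernels

$$K\in B(Q^\circ,\lambda),\qquad K'\in B(\hat P,\lambda),\qquad\mathbb E_\mu h^2(K,K')<\eta.$$

Both $P$ and $K$ lie in $B(Q^\circ,\lambda)$, so $D^\pi(P,K)\le6\lambda$. Also $D^\pi(K',\hat P)\le3\lambda$ and $V_P^\pi[h^2(K,K')]\le HC^\pi\eta$. By Lemma 1,

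$$D^\pi(P,\hat P)\le D^\pi(P,K')+3\lambda\le11.4\lambda+3.2\sqrt{C^\pi H\eta}.\tag{5}$$

Let $\lambda$ decrease to $\lambda^*$. ∎

The learner needs to know neither $\mathrm{opt}$ nor the target policy, and the bound does not involve the number of states. Horizon and coverage appear only in the statistical term.

The order $\sqrt{CH/n}$ of that term is needed even without misspecification (cf. Azar et al., 2013). Consider a state that is sampled with probability $1/C$ and leaks at rate $1/(2H)$ or $(1+\alpha)/(2H)$. For $\gamma\ge\frac12$ and $\alpha\le1$, the normalized values differ by order $\alpha$, while the KL divergence per sample is $O(\alpha^2/(CH))$.

The distribution $\mu$ is known when the learner chooses where to query the environment. For logged data it may not be. The horizon can still be removed from the approximation factor in that case.

> **Theorem 3.** *Suppose $\mu=d_P^{\pi_b}$ for an unknown policy $\pi_b$. Given $\lambda$ with $30\,\mathrm{opt}<\lambda\le1$, a learner that does not know $\mu$ can output $\hat P\in\mathcal M$ such that, with probability at least $1-\delta$, for all $\pi$,*
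> $$D^\pi(P,\hat P)\le\lambda+O\big(C^\pi(\mathrm{opt}+H\eta/\lambda)\big).$$
> *The implied constant is universal.*

With $\lambda\asymp\mathrm{opt}$, the approximation factor is $O(C^\pi)$. Part (b) of the next theorem shows that this is optimal for coverage up to $H$.

> **Theorem 4.** *Let $H\ge4$. Each statement below holds with $|\mathcal M|=2$.*
>
> *(a) Let $\ell(p,q)$ be any loss with $\ell(p,p)=0$. There is an instance with $C^\pi\le8$ for all $\pi$ in which a minimizer of $\mathbb E_\mu\ell(P,Q)$ over $\mathcal M$ has $\mathcal E(P,Q)=\Omega(H^{1/4})\cdot\mathrm{opt}>0$.*
>
> *Next, fix $\alpha\in(0,1]$, any $n$ and any estimator. In each setting below there are an instance, a reward and a stationary policy $\pi$ whose normalized value the estimator misses by at least $\alpha/32$, with probability at least $1/3$.*
>
> *(b) The distribution $\mu$ is the occupancy of an unknown policy, $C^\pi\le k$ and $\mathrm{opt}\le2\alpha/k$. Here $k$ is any given integer in $[4,H]$.*
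>
> *(c) The distribution $\mu$ is unknown and arbitrary, $C^\pi\le3$ and $\mathrm{opt}\le2\alpha/\lfloor H\rfloor$.*
>
> *(d) The distribution $\mu$ is known and $C^\pi\le2$. Some model has normalized error at most $\alpha/H$ for all rewards and all policies that share the start distribution of $\pi$.*

By parts (c) and (d), the full factor of $H$ returns if Theorem 2 loses either its knowledge of $\mu$ or the uniformity of its benchmark over start states. Theorems 3 and 4 are proved in the appendices.

### 3.7 Value Loss of the Learned Policy

Pessimism (Uehara & Sun, 2022) turns Theorem 2 into a guarantee for control. Fix a reward and a start distribution, and suppose we know a number $r\ge30\,\mathrm{opt}$. Let $\mathcal V$ be the set of models with score at most $r$, and let $\hat\pi$ maximize $\min_{Q\in\mathcal V}V_Q^\pi$.

On the event in the proof of Theorem 2, $Q^\circ\in\mathcal V$. The same proof gives Equation 5 for every member of $\mathcal V$ and every $\lambda>r$. For any $\pi$ with the given start distribution,

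$$V_P^{\hat\pi}\ \ge\ V_{Q^\circ}^{\hat\pi}-H\,\mathrm{opt}\ \ge\ \min_{Q\in\mathcal V}V_Q^\pi-H\,\mathrm{opt}\ \ge\ V_P^\pi-H\Big(12r+4\sqrt{C^\pi H\eta}\Big).$$

Only the policy we compete with needs to be covered by the data.

### 3.8 Application to Abstraction

In abstraction, $P$ is known and we want the most accurate model of a simpler form. Many such forms are convex classes, including kernels whose rows agree within each block of a state partition, kernels with a given sparsity pattern, and mixtures of base models.

Minimizing $\mathcal E(P,\cdot)$ over such a class is in general a non-convex problem. For $\lambda<1$, however, $\Lambda(P,Q)\le\lambda$ holds exactly when some vector $v$ satisfies

$$\gamma c_\lambda(P_{s,a},Q_{s,a})+\gamma\langle P_{s,a},v\rangle\le v_s\le\lambda\qquad\text{for all }s,a.$$

These constraints are jointly convex in $(Q,v)$. Bisection on $\lambda$ therefore finds, to any additive tolerance, a model within a factor of $90$ of the best in the class, for every discount.

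## 4 Conclusion

One fixed-point equation describes how the errors of any model compound, up to universal constants. Its convexity shows that one-step data suffice to compete with the best long-horizon simulator in a class. We have not optimized the constants, and the tournament of Theorem 2 is a statistical construction that is not efficient for large state spaces. Sharp constants and efficient learners for structured classes remain open.

## References

- P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
- A. Avital, A. Kontorovich, R. Vershynin and G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
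- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 2006.
- K. Chua, R. Calandra, R. McAllister and S. Levine. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS*, 2018.
- C. Dann, Y. Mansour and M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.
- W. Feng, L. Liu and T. Liu. On deterministically approximating total variation distance. *SODA*, 2024.
- D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
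- P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.
- N. Jiang. A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946, 2024.
- F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 1961.
- Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 1986.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
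- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- E. Talvitie. Self-correcting models for model-based reinforcement learning. *AAAI*, 2017.
- M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.

## A Proof for an Unknown Behavior Policy

We prove Theorem 3. The estimator combines a clipped likelihood ratio (Huber, 1965) with the min-max form of a ρ-estimator (Baraud et al., 2017). Write $c=c_\lambda$.

For distributions $q,q'$, define

$$g^{q,q'}_y=\frac{q'_y-q_y}{|q'_y-q_y|+\lambda\min(q_y,q'_y)}\in[-1,1].$$

Since $\lambda\le1$, the denominator is at least $\lambda\max(q_y,q'_y)$. Hence

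$$\langle q'-q,g^{q,q'}\rangle=c(q,q'),\qquad\lambda\sum_y\max(q_y,q'_y)\big(g_y^{q,q'}\big)^2\le c(q,q').\tag{6}$$

For any distributions $p,q$ and any vector $g$ with entries in $[-1,1]$, we also have

$$\sum_y|g_y||p_y-q_y|\le5c(p,q)+\frac\lambda4\sum_y\bar p_yg_y^2.\tag{7}$$

This holds term by term. If $|p_y-q_y|\le\lambda\bar p_y|g_y|/4$, the second term suffices. Otherwise $|g_y|(|p_y-q_y|+\lambda\bar p_y)\le5|p_y-q_y|$, and the first term suffices.

Take $g=g^{p,q'}$ and split $q'-p=(q'-q)+(q-p)$. Equations 6 and 7 give $c(p,q')\le5c(q,q')+5c(p,q)+\frac12c(p,q')$, so

$$c(p,q')\le10\big(c(p,q)+c(q,q')\big).\tag{8}$$

**The estimator.** For $Q,Q'\in\mathcal M$, put $g_x=g^{Q_x,Q'_x}$ and

$$T(Q,Q')=\frac1n\sum_{i=1}^n\Big(g_{x_i}(y_i)-\tfrac12\langle Q_{x_i}+Q'_{x_i},g_{x_i}\rangle\Big).$$

This statistic is antisymmetric. Let $\hat P$ minimize $\max_{Q'}T(Q,Q')$ over $Q\in\mathcal M$.

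**Analysis.** Fix $Q'$, and let $e_0=\mathbb E_\mu c(P,Q^\circ)$ and $e_1=\mathbb E_\mu c(Q^\circ,Q')$. Let $Y\in[-2,2]$ be one summand of $T(Q^\circ,Q')$. Equations 6 and 7 give

$$\mathbb E_\mu\sum_y|g_x(y)|\,|P_x(y)-Q^\circ_x(y)|\le5e_0+e_1/4.$$

Using Equation 6 again,

$$\mathbb EY\le5e_0-\frac{e_1}4,\qquad\mathbb EY^2\le2\Big(\frac{e_1}\lambda+5e_0+\frac{e_1}4\Big)+\frac{2e_1}\lambda\le10e_0+\frac{9e_1}{2\lambda}.$$

For $t=\lambda/36$ we have $|tY|\le1$, so $\mathbb Ee^{tY}\le\exp(t\mathbb EY+t^2\mathbb EY^2)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $Q'$ satisfies

$$T(Q^\circ,Q')\le\kappa-\tfrac18\mathbb E_\mu c(Q^\circ,Q'),\qquad\text{where }\kappa=6e_0+36\eta/\lambda.$$

On this event, $T(\hat P,Q^\circ)\le\max_{Q'}T(Q^\circ,Q')\le\kappa$. Antisymmetry then gives $\mathbb E_\mu c(Q^\circ,\hat P)\le16\kappa$. By Equation 8,

$$\mathbb E_\mu c(P,\hat P)=O(e_0+\eta/\lambda).$$

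Since $\mu$ is an occupancy of $P$, Equation 4 gives $\gamma He_0\le\gamma V_P^*[c_{\lambda'}(P,Q^\circ)]\le\lambda'$ for every $\lambda'\in(30\,\mathrm{opt},\lambda]$. Thus $\gamma He_0\le30\,\mathrm{opt}$, and

$$X:=\gamma V_P^\pi[c(P,\hat P)]=O\big(C^\pi(\mathrm{opt}+H\eta/\lambda)\big).$$

Finally, Lemma 2 gives $D^\pi(P,\hat P)\le2.2X+0.8\lambda$. ∎

## B Proof of the Lower Bounds

We prove Theorem 4. Parts (b)–(d) place many copies of the leaking state of Lobel and Parr in one MDP and hide a random subset of them. Hidden subsets are used in this way by Robins and Ritov (1997) and Foster et al. (2022).

**Part (a).** Take states $0,1,2,3$, two actions with identical effects, and $\mu$ uniform on the eight pairs. From state $0$, the kernel $P$ moves to $(1,2,3)$ according to the row $p$ of Equation 3. State $3$ is absorbing.

The two models agree with $P$ except at state $0$, where their rows are $q(\epsilon,0)$ and $q(0,\beta)$. Set $\beta=1/(4H)$ and $\epsilon=H^{-1/4}\beta$, and consider two environments.

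- If states $1$ and $2$ are absorbing, Theorem 1 gives errors of order $\epsilon$ and $\beta$. The first model is better by a factor of order $H^{1/4}$.
- If states $1$ and $2$ return to state $0$, the errors have order $H\epsilon$ and $\sqrt H\beta$. The second model is better by a factor of order $H^{1/4}$.

In both environments the loss compares the same two numbers, $\ell(p,q(\epsilon,0))$ and $\ell(p,q(0,\beta))$. So in one of them the worse model is a minimizer.

**Part (b).** The states are an absorbing state $z$ and a set $G$ of size $N$, a multiple of $k$. The reward is $1$ on $G$ and $0$ at $z$. There are two actions, *probe* and *wait*.

From $G$, both actions move to a uniform state of $G$, with one exception: probing a *leaky* state moves instead to $z$ with probability $\epsilon=\alpha/H$. In model $Q_0$ no state is leaky, and in model $Q_1$ all are.

Mark a uniformly random subset of $N/k$ states. In world 0 the marked states are leaky, and in world 1 the unmarked states are. In world $i$, the kernel $P$ differs from $Q_i$ only at marked states. After the first step, the state is marked with probability at most $1/k$. Equation 2 therefore gives

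$$\mathrm{opt}\le\epsilon(1+H/k)\le2\alpha/k.$$

Let $\pi$ start uniformly on $G$ and always probe. If a fraction $\theta$ of the states is leaky, its normalized value is $1/(1+\gamma\alpha\theta)$. The two worlds have $\theta=1/k$ and $\theta=1-1/k$, so their values differ by at least $\gamma\alpha/8>\alpha/16$.

The behavior policy starts uniformly on $G$. It always probes at marked states and at $z$, and it probes with probability $1/(k-1)$ elsewhere. In both worlds it leaks at rate $\epsilon/k$, so its state occupancy is the same in both and is uniform on $G$. The occupancy ratio $d_P^\pi/\mu$ is at most $k-1$ on $G$ and at most $k\theta$ at $z$. Hence $C^\pi\le k$.

Fix $n$ and let $N\to\infty$. With probability tending to one, the sampled source states in $G$ are distinct. Their marks converge in total variation to independent coins of bias $1/k$. Under this limiting law, a probed state is marked with probability $1/2$, so a probe leaks with probability $\epsilon/2$ in either world.

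The two data laws, averaged over the marking, thus have total variation distance tending to zero. An estimate within $\alpha/32$ of the value would identify the world. So for large $N$, some world and marking make the estimator fail with probability at least $1/3$.

**Part (c).** Use the same worlds with $k=\lfloor H\rfloor$. Let $\mu$ always probe, and give mass $1/3$ each to $z$, the marked states and the unmarked states, uniformly within each set. Then $C^\pi\le3$. A sampled state of $G$ is again marked with probability $1/2$, and the same argument applies.

**Part (d).** Keep the states and reward, and let the actions have no effect. In $Q_0$, every state of $G$ stays where it is. In $Q_1$, it moves to $z$ with probability $\epsilon=\alpha/H$ and otherwise stays.

In world 1, $P=Q_1$. In world 0, a uniformly random set of $\lfloor\epsilon N\rfloor$ states moves to $z$ with certainty, and the rest stay. From the uniform start on $G$, model $Q_i$ has error at most $\epsilon$ in world $i$, for every policy and reward.

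Let $\pi$ play one fixed action from that start. Let $\mu$ use the same action, with half its mass at $z$ and half uniform on $G$. Then $\mu$ is known and $C^\pi\le2$.

The normalized value is at least $1-\epsilon$ in world 0. In world 1 it is $1/(1+\gamma\alpha)\le1-\gamma\alpha/2$. The gap is at least $(H-3)\epsilon/2\ge\alpha/8$. As $N\to\infty$, each sampled state of $G$ is new and moves to $z$ with probability tending to $\epsilon$ in both worlds. The data laws again merge, and the conclusion follows as in part (b). ∎
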